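\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\ah}{\overline{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\Db}{\overline{D}}

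\title{Small Doubts and Deterrence\\ in the Shadow of the Capacity Trap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the audit game of \citet{Lukyanov2026}, the firm may be committed to compliance and the inspector may be capacity constrained. We ask how small these two doubts must be for a functioning inspector to deter a patient firm, in the sense of leaving it no rent. We assume that the constrained audit rate $q$ lies below the low-effort rate $\al$, that only high effort reaches the one-period deterrent rate $p^*$, and that auditing a sure violator is worthwhile. The priors may vary as the discount factor $\delta$ tends to one, with the probability of constrained capacity bounded away from one. If the prior $\lambda_0$ on commitment keeps $\sqrt{1-\delta}\log(1/\lambda_0)$ bounded, the firm's limiting rent has an explicit positive lower bound in every sequential equilibrium. The bound is exact when the inspector is known to be functioning. If this index diverges, the rent vanishes in every equilibrium provided that
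\[
\log\frac{1-q}{1-\al}>(1-d)^2\log\frac{1-q}{1-p^*},
\]
where $d$ is the detection probability. The factor $(1-d)^2$ is sharp. When the inequality is strictly reversed and the firm is known to be strategic, some vanishing capacity priors support a nonvanishing rent. If detection is also sufficiently accurate, every fixed interior capacity prior supports, in the limit, both full deterrence and the rent that the firm would earn if high effort did not exist.
\end{abstract}

\section{Introduction}

An inspector with the means to audit will eventually be recognized as such. Its audits arrive too often to be explained by a lack of capacity, and a patient firm can wait for this evidence at little cost. It is therefore tempting to conclude that doubts about capacity matter only after an unlucky start. This paper examines that conclusion. We ask when a functioning inspector deters a patient firm as well as it would if neither party had any doubt about the other.

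We use the model of \citet{Lukyanov2026}. The firm is either committed to compliance or strategic. The inspector is either constrained to a low audit rate or functioning, in which case it chooses between low and high effort. Audits are public and detect a violation with probability $d$, and detection terminates the relationship. Lukyanov shows that, if commitment is not too likely, a long enough run of missed audits produces a capacity trap: the firm violates although the functioning inspector does all it can. Our subject is play far from the trap, where a functioning inspector spends nearly all of its time. We consider the case in which high effort deters in a single period and low effort does not. With complete information and patient players, equilibrium behavior is then unique and the firm earns nothing.

The first result concerns the doubt about the firm. Clean audits raise the firm's reputation, and a good reputation removes the inspector's reason to exert effort. The number of audits needed is at most of order $\log(1/\lambda_0)/\sqrt{1-\delta}$ for small $\lambda_0$, whereas the firm's horizon is $1/(1-\delta)$. The relevant index is thus $\sqrt{1-\delta}\log(1/\lambda_0)$. Theorem~\ref{thm:honest} converts it into a lower bound on the limiting rent in every equilibrium, and the bound is exact when the inspector is known to be functioning. In particular, a commitment probability as small as $\exp\{-(1-\delta)^{-1/3}\}$ gives the firm the whole rent available against low effort.

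The second result concerns the doubt about the inspector. An inspector who is indifferent about effort values an audit and a silence equally. Its payoff can then be computed along the path on which no audit ever occurs, however improbable that path may be. This path leads to the trap, where the firm violates openly and is soon caught. The inspector gains from being close to that outcome. Against a firm known to be strategic, its loss is of the order of the square root of the number of missed audits that separate it from the trap, until that number reaches the horizon.

The number depends on how informative silence is, and hence on the effort that the firm expects. Silence is less informative when effort is expected to be low, so such expectations increase the inspector's loss. Suppose that a clean audit would be followed by low expected effort and a silence by higher expected effort. An audit of a sure violator ends the relationship with probability $d$, but with probability $1-d$ it leads to the larger loss. The inspector prefers silence if the ratio of the two losses is below $1-d$. Because the losses are square roots, the ratio of the two rates of learning must be compared with $(1-d)^2$.

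Theorem~\ref{thm:deter} shows that when this ratio exceeds $(1-d)^2$ and the compliance index diverges, the rent vanishes in every equilibrium. Theorem~\ref{thm:converse} shows that the threshold cannot be lowered for any $d$. It concerns a firm known to be strategic, which is the case least favorable to the firm's own reputation. Below the threshold, and for sufficiently accurate detection, it gives two equilibria at every fixed interior capacity prior. In one the limiting rent is zero. In the other it is as large as if the inspector could never exert effort. The second equilibrium operates while the firm is almost certain that the inspector is functioning.

\subsection*{Related literature}

The model, the filtering results, the deviation gains, and the bound on the firm's value implied by an audit floor are due to \citet{Lukyanov2026}. His entry theorems determine behavior at sufficiently pessimistic capacity beliefs for each fixed discount factor, and leave other histories open. We bound or determine payoffs at those other histories. His argument needs only $q<\al$. We find that deterrence depends on the size of this separation.

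Several papers study how reputations affect monitoring. \citet{MarinovicSzydlowski2022} and \citet{CheynelEtAl2024} consider learning about a monitor's effectiveness. \citet{OzdoganBarlo2021} show that a regulator's reputation need not sustain lasting good behavior by a long-lived agent. \citet{AblyatifovLukyanov2026} construct a stationary equilibrium in which a passed inspection earns relaxed monitoring under a known technology. \citet{EkmekciEtAl2022} characterize the Markov equilibrium of a stopping game with a manipulable signal and study its patient limit. Our bounds apply to all sequential equilibria and allow both priors to vary with patience.

The idea that an opportunist builds trust by randomizing and then exploits it goes back to \citet{KrepsWilson1982} and \citet{Sobel1985}. The reputation bounds of \citet{FudenbergLevine1992}, in the form given by \citet{Gossner2011}, depend on the product of $1-\delta$ and the log prior. That familiar index governs the capacity doubt here, but not the compliance doubt. \citet{FudenbergMaskin1986} and \citet{CrippsThomas1997} prove folk theorems with a small amount of incomplete information. Our multiplicity result has a related flavor, but the perturbation is a single type that cannot be imitated, and we identify a threshold for its effect. The use of incentive constraints to bound extreme equilibrium payoffs follows \citet{RadnerEtAl1986}. We are not aware of an earlier appearance of the square-root index or of the separation threshold.

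Section~\ref{sec:model} describes the model and Section~\ref{sec:incentives} derives the incentive inequalities. Section~\ref{sec:shadow} bounds the inspector's loss. Sections~\ref{sec:honest} and~\ref{sec:capacity} treat the two doubts in turn. Section~\ref{sec:scope} discusses what the results leave open.

\section{Model}\label{sec:model}

\subsection{Players, signals, and payoffs}

A firm and an inspector interact at dates $t=0,1,\ldots$ and share a discount factor $\delta$. We write $\eps=1-\delta$. Types are private, independent, and permanent. The firm is committed to compliance with probability $\lambda_0$, and otherwise decides each period whether to violate. The inspector is constrained with probability $\mu_0$, in which case an audit occurs with probability $q$ each period. A functioning inspector chooses, simultaneously with the firm, between audit probabilities $\al$ and $\ah$. We allow $\lambda_0,\mu_0\in[0,1)$, so that either doubt can be absent.

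Actions are hidden. The players observe only whether an audit occurs and whether it produces a finding. An audited violation is found with probability $d\in(0,1)$, and compliance is never mistaken for violation. A finding ends the game. The firm receives $0$ from compliance, $g>0$ from an undetected violation, and $-f<0$ from a detected one. The inspector pays $c>0$ for each audit, loses $\ell>0$ from each undetected violation, and receives $r\geq0$ from a finding. Payoffs are unnormalized discounted sums.

A firm that always violates against a constant audit rate $\theta$ obtains
\[
v_\delta(\theta)=\frac{g-\theta d(g+f)}{\eps+\delta\theta d},
\qquad\text{with limit}\qquad
v(\theta)=\frac{g}{\theta d}-(g+f)
\]
as $\delta\to1$. Both expressions vanish at the deterrent rate $p^*=g/[d(g+f)]$.

\begin{assumption}\label{ass:main}
$0<q<\al<p^*<\ah<1$ and $c<d(r+\ell)$.
\end{assumption}

These are the hypotheses of Theorem 4.4 of \citet{Lukyanov2026}, together with $\al<p^*$. The additional inequality makes deterrence depend on effort. We maintain the assumption throughout.

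\subsection{Equilibrium}

A \emph{history} $h$ is a finite sequence of clean audits and silences. Subscripts $A$ and $N$ denote evaluation at its two successors. Let $\lambda$ and $\mu$ be the public posteriors. Let $\sigma$ be the strategic firm's violation probability and $x\in[\al,\ah]$ the functioning inspector's audit probability, both averaged over private histories. With $a=(1-\lambda)\sigma$ and $p=\mu q+(1-\mu)x$,
\[
\lambda_A=\frac{\lambda}{1-da},\qquad \lambda_N=\lambda,\qquad
\mu_A=\frac{\mu q}{p},\qquad \mu_N=\frac{\mu(1-q)}{1-p}.
\]

We use two facts about sequential equilibria from \citet[Lemmas 3.1 and 3.2]{Lukyanov2026}, whose proofs do not require positive priors. A player's belief about its opponent is the public belief, whatever its own past actions. Consequently the continuation values $V$ of the strategic firm and $W$ of the functioning inspector depend only on the public history. It is convenient to measure the inspector's \emph{loss} by $Y=r+\ell-\delta W$. Then
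\begin{align}
V&=\delta\{pV_A+(1-p)V_N\}+\sigma\Delta, & \Delta&=g-pd(g+f+\delta V_A),\label{eq:V}\\
Y&=\eps(r+\ell)+\delta\{a\ell+Y_N-x\Psi\}, & \Psi&=Y_N-c-(1-da)Y_A.\label{eq:Y}
\end{align}
Here $\Delta$ is the firm's gain from violating, and $\Psi$ is the inspector's gain from an audit. At each history, optimality requires that
\begin{align}
&\sigma\text{ maximizes }\sigma'\Delta\text{ over }\sigma'\in[0,1],\tag{F}\label{eq:F}\\
&x\text{ maximizes }x'\Psi\text{ over }x'\in[\al,\ah].\tag{I}\label{eq:I}
\end{align}

Conversely, any \emph{profile} $(\sigma,x)$ of functions of the history induces beliefs and bounded values satisfying \eqref{eq:V}--\eqref{eq:Y}. If \eqref{eq:F} and \eqref{eq:I} hold everywhere, the profile is a sequential equilibrium in public strategies. This follows from the one-shot deviation principle, since every history has positive probability. We therefore call such profiles \emph{equilibria}.

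Several bounds need less. A profile is \emph{admissible} if, at every history, \eqref{eq:F} holds and $\Psi<0$ implies $x=\al$. Every equilibrium is admissible.

\subsection{Patience and the firm's rent}

Against a constrained inspector the firm can obtain at most $v_\delta(q)$. We define its \emph{rent} $R$ against functioning capacity by
\[
V=\mu v_\delta(q)+(1-\mu)R,
\]
and write $R_0$ for the rent at date zero.

\begin{definition}
A \emph{patient sequence} is a sequence of triples $(\delta,\lambda_0,\mu_0)$, with the other primitives fixed, along which $\delta\to1$, $\mu_0$ is bounded away from one, and the limits
\[
K=\lim\sqrt{\frac{\eps\ell}{cd}}\,\log\frac1{\lambda_0},
\qquad
M=\lim\,\eps\log\frac1{\mu_0}
\]
exist in $[0,\infty]$. We set $\log(1/0)=\infty$.
\end{definition}

Fixed positive priors give $K=M=0$. We will see that all limit points of $R_0$ lie in $[0,v(\al)]$. The lower end is full deterrence, and the upper end is the payoff against permanent low effort.

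From now on $\delta\geq1/2$. The letter $C$ denotes a positive constant that may change from line to line. Constants and $o(1)$ terms may depend on the fixed primitives, on the bound for $\mu_0$, and on tolerances already chosen. They are otherwise uniform in the priors, the profile, and the history.

\section{Beliefs and incentives}\label{sec:incentives}

\subsection{Comparison and learning}

For a set $\HH$ of histories, let $\partial\HH$ consist of the immediate successors of its members that lie outside it. Most of our bounds rest on the following standard observation.

\begin{lemma}\label{lem:compare}
Suppose $G$ is bounded above on $\HH\cup\partial\HH$ and $G\leq\delta\max\{G_A,G_N,0\}$ on $\HH$. Then $G\leq\sup_{\partial\HH}G^+$ on $\HH$, where an empty supremum is zero.
\end{lemma}

\begin{proof}
We have $\sup_\HH G^+\leq\delta\max\{\sup_\HH G^+,\sup_{\partial\HH}G^+\}$, and $\delta<1$.
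\end{proof}

Write
\[
\phi=\frac{1-\mu}{\mu},\qquad D=\log\frac{\phi}{\eps},\qquad
\Lambda(\theta)=\log\frac{1-q}{1-\theta},
\]
with $D=\infty$ if $\mu=0$. Then $D_N=D-\Lambda(x)$ and $D_A=D+\log(x/q)$. Let
\[
\beta=\max_{x\in[\al,\ah]}\Bigl\{\sqrt{qx}+\sqrt{(1-q)(1-x)}\Bigr\}<1,
\qquad \kappa=2\log(1/\beta).
\]
The symbols $\Prob$ and $\E$ always refer to a compliant firm facing the functioning inspector, so that an audit follows $h$ with probability $x(h)$. Dates are counted from the history under consideration.

\begin{lemma}\label{lem:drift}
From any history with $\mu>0$, and for any $z\geq0$,
\[
\Prob(D_t<D_0+\kappa t-z\text{ for some }t)\leq e^{-z/2}.
\]
\end{lemma}

\begin{proof}
The process $\beta^{-t}e^{-D_t/2}$ is a positive supermartingale. Apply the maximal inequality.
\end{proof}

\subsection{The firm's incentives}

\begin{lemma}\label{lem:firm}
In an admissible profile, at every history:
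\begin{enumerate}
\item $0\leq V\leq\mu v_\delta(q)+(1-\mu)v_\delta(\al)$;
\item if $\sigma<1$, then $\Psi\geq0$ and $D\geq-C$;
\item if $\sigma>0$ and $D\geq0$, then $x\leq p^*+Ce^{-D/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:F}, $V$ is the firm's optimal value, and compliance guarantees zero. If $\theta\leq p^*$ and $\theta'\geq\theta$, then
\[
g-\theta'd(g+f)+\delta(1-\theta'd)v_\delta(\theta)\leq v_\delta(\theta).
\]
Hence no plan earns more than $v_\delta(\theta)$ against a type whose audit rate never falls below $\theta$. This proves (i).

Apply (i) at the clean-audit successor, and use $g-\theta d\{g+f+\delta v_\delta(\theta)\}=\eps v_\delta(\theta)$ and $v_\delta(\al)\leq v(\al)$. The result is
\[
\Delta\geq\eps\{\mu v_\delta(q)+(1-\mu)v_\delta(\al)\}-(1-\mu)(x-\al)g/\al.
\]
If $\sigma<1$, then $\Delta\leq0$. This requires $\phi\geq\eps/C$ and $x>\al$, and the latter implies $\Psi\geq0$.

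Part (iii) is immediate from \eqref{eq:V} if $\mu=0$. Otherwise let $C_1=\max\{f,v(q)/(1-\beta)\}$ and
\[
G=v_\delta(q)-C_1\sqrt{\eps\phi}-V/\mu.
\]
Permanent violation gives $V/\mu\geq v_\delta(q)-f\phi$, so $G\leq0$ when $\phi\leq\eps$. Compliance gives $V/\mu\geq\delta\{qV_A/\mu_A+(1-q)V_N/\mu_N\}$. Since $q\sqrt{\phi_A}+(1-q)\sqrt{\phi_N}\leq\beta\sqrt\phi$,
\[
G\leq\delta\{qG_A+(1-q)G_N\}+\eps v(q)-(1-\beta)C_1\sqrt{\eps\phi}.
\]
The last two terms have a nonpositive sum when $\phi>\eps$. Lemma~\ref{lem:compare} gives $G\leq0$ everywhere. Using this at the clean-audit successor,
\[
\Delta/\mu\leq\eps v_\delta(q)+C\sqrt{\eps\phi}-\phi\, d(g+f)(x-p^*).
\]
If $\sigma>0$, the left side is nonnegative. Dividing by $\phi$ proves (iii).
\end{proof}

Part (ii) shows that violation is forced when $D$ is sufficiently negative. Up to a constant, $D/\Lambda(\theta)$ is thus the number of silences needed to force violation when the expected functioning rate is $\theta$.

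By part (iii), there is a constant $D^c$ such that $\sigma>0$ and $D\geq D^c$ imply $x<\ah$. Call a history \emph{regular} if $D\geq D^c$ and \eqref{eq:I} holds there. Then
\begin{equation}\label{eq:regular}
\sigma>0\ \Longrightarrow\ \Psi\leq0\qquad\text{at every regular history}.
\end{equation}

Let $V^F(h)\geq0$ be the most the firm could earn from $h$ against the functioning type's strategy if it knew that it faced this type.

\begin{lemma}\label{lem:wait}
Let $t_0=\lceil\eps^{-1/4}\rceil$. For admissible profiles along a patient sequence,
\[
\E[V^F(h_{t_0})]-o(1)\leq R_0\leq v(\al).
\]
\end{lemma}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:firm}(i). For the lower bound, let the firm comply for $t_0$ periods. It then violates forever if the observed audit frequency is below $(q+\al)/2$, and otherwise best responds to the functioning type. By Chebyshev's inequality for martingale differences, either type is misclassified with probability at most $C/t_0$. Every plan has expected payoff in $[-f,v(q)]$ against either type, and $\delta^{t_0}\to1$. Hence $V\geq\mu_0v_\delta(q)+(1-\mu_0)\E[V^F(h_{t_0})]-o(1)$.
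\end{proof}

\subsection{The inspector's incentives}

The inspector pays at least $\al c/\eps$ against a committed firm and receives at most $r$ against a strategic one. Thus
\begin{equation}\label{eq:Yfloor}
Y\geq\ell+\delta\lambda\al c/\eps.
\end{equation}
Let $Y_C=r+\ell+\delta\al c/\eps$ be the loss from permanent low effort against a committed firm, and define $S$ by $Y=\lambda Y_C+(1-\lambda)S$.

\begin{lemma}\label{lem:four}
In an admissible profile, $S$ is bounded above and
\begin{align}
S&\leq\eps(r+\ell)+\delta\{\sigma\ell+\al c+\al(1-d\sigma)S_A+(1-\al)S_N\},\label{eq:U1}\\
S&\leq\eps(r+\ell)+\delta\{\sigma\ell+S_N\}\quad\text{if }\sigma<1,\label{eq:U2}\\
Y&\geq\eps(r+\ell)+\delta\{a\ell+c+(1-da)Y_A\}\quad\text{if }\sigma<1,\label{eq:L1}\\
Y&\geq\eps(r+\ell)+\delta\{a\ell+Y_N\}\quad\text{if }\sigma>0\text{ and the history is regular}.\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
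Let $Y[x']$ be the right side of \eqref{eq:Y} with $x'$ in place of $x$, holding $\Psi$ fixed. Admissibility gives $Y\leq Y[\al]$. If $\sigma<1$, then $\Psi\geq0$, so $Y[1]\leq Y\leq Y[0]$. If $\sigma>0$ at a regular history, \eqref{eq:regular} gives $Y\geq Y[0]$. The two lower bounds are \eqref{eq:L1} and \eqref{eq:L2}. The two upper bounds give \eqref{eq:U1} and \eqref{eq:U2} after substituting
\[
(1-da)Y_A=\lambda Y_C+(1-\lambda)(1-d\sigma)S_A,\qquad
Y_C=\eps(r+\ell)+\delta(\al c+Y_C).
\]
Finally, iterating $Y\leq Y[\al]$ bounds $Y$ by the loss from permanent low effort. Hence $S\leq r+\ell+(\ell+c)/\eps$.
\end{proof}

In each pair, one inequality is useful when violation is rare and the other when it is frequent. This is why we can bound the loss without knowing which equilibrium is played.

\subsection{The benchmark with known capacity}

Put $\gamma=c\ell/d$. Let $\Yh>r+\ell$ solve $\eps\Yh(\Yh-r-\ell)=\delta\gamma$, and let $\hat a=c/(d\Yh)$. Then
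\[
\Yh=\eps(r+\ell)+\delta(\hat a\ell+\Yh),\qquad \Yh\sim\sqrt{\gamma/\eps}.
\]

\begin{proposition}\label{prop:bench}
For $\delta$ sufficiently close to one:
\begin{enumerate}
\item In every admissible profile, $S\leq\Yh$.
\item In every equilibrium with $\mu_0=0$, at every history with $\lambda\leq\eps^2$, we have $0<\sigma<1$ and $a=\hat a\{1+O(\eps)\}$.
\item If $\lambda_0=\mu_0=0$, every equilibrium has $\sigma=\hat a$, $x=p^*$, $V=0$, and $Y=\Yh$ at every history.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\delta$ so large that $\al d\Yh\geq\ell$, $\hat a<1/2$, and $\delta\al c/(2\eps)\geq\Yh$. Replace the successor values in Lemma~\ref{lem:four} by $\Yh$. The right side of \eqref{eq:U2} is then at most $\Yh$ when $\sigma\leq\hat a$, and that of \eqref{eq:U1} is at most $\Yh$ when $\sigma\geq\hat a$. Lemma~\ref{lem:compare} applied to $S-\Yh$ proves (i).

If $\mu_0=0$, every history is regular. Where $\lambda>1/2$, \eqref{eq:Yfloor} gives $Y\geq\Yh$. Elsewhere use \eqref{eq:L2} when $a\geq\hat a$, and use \eqref{eq:L1} when $a<\hat a$, which implies $\sigma<1$. With successor values $\Yh$, the relevant right side is at least $\Yh$. Hence $Y\geq\Yh$ everywhere.

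If $\lambda\leq\eps^2$, both successor losses therefore lie in $[\Yh,\Yh+C\eps]$, and $\Psi=da\Yh-c+O(\eps)$. Lemma~\ref{lem:firm}(ii) excludes $\sigma=0$, and \eqref{eq:regular} excludes $\sigma=1$. Together they give $\Psi=0$, proving (ii). When $\lambda=0$, the error terms vanish. The firm is then indifferent at every history, so $V=0$, and $\Delta=0$ gives $x=p^*$.
\end{proof}

\section{The shadow of the trap}\label{sec:shadow}

We now bound the inspector's loss when capacity is in doubt. Suppose for a moment that the inspector is indifferent and that its loss is large and changes slowly. Then $a\approx c/(dY)$, and \eqref{eq:Y} becomes $Y^2\approx2\gamma+\delta^2Y_N^2$. The next lemma turns this approximation into inequalities.

\begin{lemma}\label{lem:barrier}
For each $\eta\in(0,1)$ there is $B$ such that the following holds for $\delta$ sufficiently close to one. Fix an admissible profile, a set $\HH$, and a function $\zeta:\HH\cup\partial\HH\to[0,\eps^{-2/3}]$ with $\zeta\geq B$ on $\HH$.
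\begin{enumerate}
\item Suppose that on $\HH$ we have $\zeta_N\leq\zeta$ and $\zeta_A\leq\zeta+\eta c/4$, and that $\zeta^2-\delta^2\zeta_N^2\geq2(1+\eta)\gamma$ whenever $\sigma<1$. Then $S-\zeta\leq\sup_{\partial\HH}(S-\zeta)^+$ on $\HH$.
\item Suppose that every history in $\HH$ is regular, with $\lambda\leq1/2$ and $\zeta_A\geq\zeta-\eta c/4$, and that $\zeta^2-\delta^2\zeta_N^2\leq2(1-\eta)\gamma$ whenever $\sigma>0$. Then $\zeta-Y\leq\sup_{\partial\HH}(\zeta-Y)^+$ on $\HH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $B\geq\max\{r+\ell,2c/d\}$, and note that $\eps\zeta\to0$. By Lemma~\ref{lem:compare}, it suffices to find at each history an applicable inequality of Lemma~\ref{lem:four} whose right side, evaluated at $\zeta_A$ and $\zeta_N$, lies on the correct side of $\zeta$.

(i) If $d\sigma\zeta\leq(1+\eta/2)c$, then $\sigma<1$, and the hypothesis gives $\zeta-\delta\zeta_N\geq(1+\eta)\gamma/\zeta$. The right side of \eqref{eq:U2} is at most
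\[
\eps(r+\ell)+(1+\eta/2)\gamma/\zeta+\delta\zeta_N\leq\zeta.
\]
Otherwise, for large $B$, the right side of \eqref{eq:U1} exceeds $\zeta$ by at most
\[
\delta\Bigl\{\al c(1+\eta/4)-\Bigl(\al-\frac{\ell}{dB}\Bigr)(1+\eta/2)c\Bigr\}\leq0.
\]

(ii) If $da\zeta\geq(1-\eta/2)c$, then $\sigma>0$. Put $y=\delta(1-\eta/2)\gamma$. For large $B$ and $\delta$,
\[
(\zeta-y/\zeta)^2\leq\zeta^2-2(1-\eta)\gamma\leq\delta^2\zeta_N^2.
\]
Since $\delta a\ell\geq y/\zeta$, the right side of \eqref{eq:L2} is at least $\zeta$. Otherwise $a<1/2$, so $\sigma<1$. The right side of \eqref{eq:L1} is then at least $\delta(\zeta+\eta c/4)\geq\zeta$.
\end{proof}

For $\theta\in[\al,\ah]$ define
\[
F_\theta(D)=2\gamma\,\frac{1-\delta^{2D^+/\Lambda(\theta)}}{1-\delta^2}.
\]
This function is nondecreasing, concave on $[0,\infty)$, and Lipschitz uniformly in $\delta$. It lies between two positive constant multiples of $\min\{D^+,1/\eps\}$. Direct calculation gives
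\begin{equation}\label{eq:Fstep}
F_\theta(D)-\delta^2F_\theta(D-\Lambda(\theta))\leq2\gamma,
\quad\text{with equality if }D\geq\Lambda(\theta).
\end{equation}
Concavity gives
\begin{equation}\label{eq:Fratio}
\frac{\Lambda(\theta)}{\Lambda(\theta')}F_\theta\leq F_{\theta'}\leq F_\theta
\qquad\text{for }\theta\leq\theta'.
\end{equation}

\begin{proposition}\label{prop:shadow}
For each $\eta\in(0,1)$ there is $C$ such that, for $\delta$ sufficiently close to one, at every history of every equilibrium,
\[
(1-\eta)\sqrt{F_{p^*}(D)}-C\ \leq\ Y\ \leq\ (1+\eta)\sqrt{F_{\al}(D)}+C+\lambda c/\eps.
\]
The upper bound holds in every admissible profile.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:firm}(ii), choose $C_1$ so that $\sigma<1$ implies $D+C_1\geq\Lambda(\al)$. Let
\[
\zeta=\{B_1^2+(1+\eta)F_{\al}(D+C_1)\}^{1/2}.
\]
Then $\zeta_A-\zeta\leq C/B_1$. For a large constant $B_1$, \eqref{eq:Fstep} shows that Lemma~\ref{lem:barrier}(i) applies on the set of all histories. Hence $S\leq\zeta$, which gives the upper bound.

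For the lower bound, take $\theta\in(p^*,\ah)$ with $\Lambda(p^*)\geq(1-\eta)\Lambda(\theta)$. By Lemma~\ref{lem:firm}(iii), choose $C_2\geq\max\{D^c,0\}$ so that $\sigma>0$ and $D\geq C_2$ imply $x\leq\theta$. Apply Lemma~\ref{lem:barrier}(ii) to
\[
\zeta=\{(1-\eta)F_\theta(D-C_2)\}^{1/2},\qquad \HH=\{\zeta\geq B,\ \lambda\leq1/2\}.
\]
Outside $\HH$ we have $\zeta-Y\leq B$, by \eqref{eq:Yfloor} and $\zeta\leq C\eps^{-1/2}$. Thus $Y\geq\zeta-B$ everywhere. The claim follows from \eqref{eq:Fratio} and the Lipschitz bound.
\end{proof}

Both bounds count the silences that would lead to the trap. The upper bound counts them at the slowest possible rate of learning. The lower bound counts them at the fastest rate compatible with the firm's willingness to violate.

\begin{remark}\label{rem:uniform}
The proofs of Lemmas~\ref{lem:firm}, \ref{lem:four}, and~\ref{lem:barrier} and of Proposition~\ref{prop:shadow} remain valid when $\al=p^*$, provided $\mu_0>0$. The strict inequality was used only to make $\mu v_\delta(q)+(1-\mu)v_\delta(\al)$ positive. Moreover, none of these proofs divides by $1-d$. If $q<g/(g+f)<\ah$, their constants for the game with $\al=p^*$ can therefore be chosen independently of $d$ for $d$ near one.
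\end{remark}

\section{Doubts about compliance}\label{sec:honest}

Define
\[
\Phi(K)=v\bigl(p^*-(p^*-\al)e^{-K/p^*}\bigr).
\]
This is the value of violating against an audit rate between low effort and full deterrence. It decreases from $\Phi(0)=v(\al)$ to $\Phi(\infty)=0$ and satisfies
\begin{equation}\label{eq:ode}
-\Phi'=(d/g)\,\Phi\,(g+f+\Phi).
\end{equation}
In particular, $\Phi$ is convex and $\Phi''/\Phi'$ is bounded. These properties extend to slightly negative arguments.

\begin{theorem}\label{thm:honest}
Along every patient sequence and for every choice of equilibria,
\[
\liminf R_0\geq\Phi(K).
\]
If $\mu_0=0$ along the sequence, then $R_0\to\Phi(K)$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:wait} when $K=\infty$. In Steps 1--3 we may therefore assume $K<\infty$ and $\lambda_0>0$.

\textit{Step 1: a moderate reputation secures the whole rent.} Consider a history with $\lambda\geq\eps^{1/4}$. The inspector's payoff is $-c\,\E\sum_t\delta^tx_t$ against a committed firm and at most $r$ against a strategic one. Hence
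\[
Y\geq\lambda Y_C+\delta\lambda c\,\E\sum_t\delta^t(x_t-\al).
\]
By Proposition~\ref{prop:bench}(i), the expectation is at most $C\eps^{-3/4}$. Fix an integer $j$. Among the first $\eps^{-7/8}$ dates there is a set of $j$ consecutive dates over which the expected sum of $x_t-\al$ is at most $Cj\eps^{1/8}$. The audits at these dates can be coupled with independent audits at rate $\al$ so that the two agree with probability $1-o(1)$. By violating at these dates only, the firm earns $v(\al)\{1-(1-d\al)^j\}-o(1)$. Since $j$ is arbitrary,
\begin{equation}\label{eq:moderate}
V^F\geq v(\al)-o(1)\qquad\text{whenever }\lambda\geq\eps^{1/4}.
\end{equation}

\textit{Step 2: a measure of the audits still needed.} Let $Z=Y-\delta\lambda\al c/\eps$. By \eqref{eq:Yfloor} and Proposition~\ref{prop:bench}(i), $\ell\leq Z\leq\Yh$. Equation \eqref{eq:Y} becomes
\[
Z=\eps(r+\ell)+\delta\{a\ell-\lambda\al c+xc+x(1-da)Z_A+(1-x)Z_N\}.
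\]
When $\lambda<\eps^{1/4}$, it follows that $xZ_A+(1-x)Z_N\leq Z-xc+xda\Yh+o(1)$. Put
\[
u=(\eps/c)\{\Yh\log(1/\lambda)+Z\}\geq0.
\]
A clean audit lowers $\log(1/\lambda)$ by at least $da$ and at most $-\log(1-d)$. At these histories, therefore,
\begin{equation}\label{eq:udrift}
xu_A+(1-x)u_N\leq u-\eps x\{1-o(1)\},\qquad |u_A-u|\leq C\sqrt\eps.
\end{equation}

\textit{Step 3: the lower bound.} Let $\psi$ be a positive function of the history with $\eps\psi\leq g$. Suppose the firm violates with probability $\eps\psi/g$ against the functioning type and receives continuation payoff $\psi$. Its payoff exceeds the current value of $\psi$ by
\begin{equation}\label{eq:hedge}
\delta\{x\psi_A+(1-x)\psi_N-\psi\}-\eps x(d/g)\psi(g+f+\delta\psi_A).
\end{equation}
Fix $\eta\in(0,1)$ and take $\psi=\Phi(\eta+(1+\eta)u)$. When $\lambda<\eps^{1/4}$, convexity, \eqref{eq:ode}, and \eqref{eq:udrift} show that the first term is at least
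\[
(1+\eta)\{1-o(1)\}\,\eps x(d/g)\psi(g+f+\psi),
\]
and that $\psi_A=\psi+o(1)$. Thus \eqref{eq:hedge} is nonnegative for large $\delta$. When $\lambda\geq\eps^{1/4}$, \eqref{eq:moderate} gives $V^F\geq\Phi(\eta)\geq\psi$. Lemma~\ref{lem:compare} applied to $\psi-V^F$ yields $V^F\geq\psi$ everywhere.

Since $\lambda$ never falls and $\eps\Yh/c\sim\sqrt{\eps\ell/(cd)}$, we have $u\leq K+o(1)$ at every history. Lemma~\ref{lem:wait} gives $\liminf R_0\geq\Phi(\eta+(1+\eta)K)$. Now let $\eta\to0$.

\textit{Step 4: known capacity.} Let $\mu_0=0$, so that $R=V$. If $\lambda_0=0$, then $V=0$. Otherwise take
\[
\psi=\Phi\bigl((1-\eta)\tilde u\bigr),\qquad \tilde u=(\eps\Yh/c)\log(\eps^2/\lambda).
\]
When $\lambda>\eps^2$, we have $-o(1)\leq\tilde u<0$ and $\psi\geq v(\al)\geq V$. When $\lambda\leq\eps^2$, Proposition~\ref{prop:bench}(ii) gives $\tilde u_A=\tilde u-\eps\{1+o(1)\}$, while $\tilde u_N=\tilde u$. By \eqref{eq:ode}, expression \eqref{eq:hedge} is then nonpositive for large $\delta$. At these histories the firm is indifferent, so violating with probability $\eps\psi/g$ attains $V$. Lemma~\ref{lem:compare} applied to $V-\psi$ gives $V\leq\psi$. The initial value of $\tilde u$ tends to $K$, and $\eta$ is arbitrary.
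\end{proof}

At any fixed $\lambda_0>0$ and $\mu_0<1$, the firm's payoff therefore tends to $\mu_0v(q)+(1-\mu_0)v(\al)$ in every equilibrium. The same limit holds for any $\lambda_0$ with $\log(1/\lambda_0)=o(\eps^{-1/2})$. Full deterrence requires $K=\infty$. We next ask whether that is enough.

\section{Doubts about capacity}\label{sec:capacity}

Define
\[
Q(M)=\frac{1-e^{-2M/\Lambda(p^*)}}{1-e^{-2M/\Lambda(\al)}},
\qquad Q(0)=\frac{\Lambda(\al)}{\Lambda(p^*)},\qquad Q(\infty)=1.
\]
This function is continuous. It is strictly increasing because the logarithmic derivative of $1-e^{-sM}$ with respect to $M$ is $s/(e^{sM}-1)$, which decreases in $s$. It measures the gap between the two bounds in Proposition~\ref{prop:shadow}:
\begin{equation}\label{eq:Q}
F_{p^*}(D)/F_{\al}(D)=Q\bigl(D\log(1/\delta)\bigr)\qquad\text{for }D>0.
\end{equation}

\subsection{Deterrence under sufficient separation}

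\begin{theorem}\label{thm:deter}
Along every patient sequence with $K=\infty$ and $Q(M)>(1-d)^2$, and for every choice of equilibria, $R_0\to0$.
\end{theorem}

\begin{proof}
\textit{Step 1: certain violation would attract high effort.} Choose a finite $m$ with $Q(m)>(1-d)^2$, taking $m=0$ if $M=0$ and $m<M$ otherwise. Choose $\eta$ with $(1-\eta)\sqrt{Q(m)}>(1+\eta)(1-d)$. Suppose $\sigma=1$ at a history with $\lambda\leq\eps$, $D>0$, and $\eps D\geq m$. Proposition~\ref{prop:shadow} at both successors, the Lipschitz bound, and \eqref{eq:Q} give
\[
\Psi\geq\bigl\{(1-\eta)\sqrt{Q(m)}-(1+\eta)(1-d+\eps)\bigr\}\sqrt{F_{\al}(D)}-C.
\]
This is positive when $D$ and $1/\eps$ are large, contradicting \eqref{eq:regular}. Hence there is a constant $D'\geq1$ such that, for large $\delta$,
\begin{equation}\label{eq:norent}
\sigma<1\qquad\text{whenever }\lambda\leq\eps\text{ and }D\geq\max\{D',m/\eps\}.
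\end{equation}

\textit{Step 2: the firm earns nothing before leaving this region.} Fix $z,\tau>0$. Let $T$ be the first date $t$ at which
\[
\lambda_t>\eps,\qquad\text{or}\qquad D_t<D_0+\kappa t-z,\qquad\text{or}\qquad t\geq\tau/\eps.
\]
The second event is empty if $\mu_0=0$. Since $D_0\to\infty$ and $\eps D_0\to M$, \eqref{eq:norent} eventually applies at all dates before $T$. Compliance is therefore optimal until $T$. Decompose the resulting payoff by inspector type and use $V\leq v_\delta(q)$. This gives
\begin{equation}\label{eq:stopped}
R_0\leq v(q)\,\E[\delta^T].
\end{equation}
By Lemma~\ref{lem:drift}, $\E[\delta^T]\leq e^{-\tau}+e^{-z/2}+\Prob(\lambda_T>\eps)$.

\textit{Step 3: the firm's reputation grows too slowly.} The last probability is zero if $\lambda_0=0$, so let $\lambda_0>0$. Put $w_t=\min\{t+1,1/\eps\}^{-1/2}$. For $t<T$ we have $D_t\geq1+\kappa t$. Proposition~\ref{prop:shadow} and $Y\geq\ell$ then give $Y_A\geq1/(Cw_t)$. Equation \eqref{eq:Y} implies
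\[
xdaY_A\leq xY_A+(1-x)Y_N-Y+C.
\]
Multiplying by $w_t$ and summing,
\[
\E\sum_{t<T}x_ta_t\leq C\,\E\sum_{t<T}w_t(Y_{t+1}-Y_t+C).
\]
Up to date $T$ we have $\lambda_t\leq\eps/(1-d)$, so Proposition~\ref{prop:bench}(i) gives $0\leq Y_t\leq C\eps^{-1/2}$. The weights are nonincreasing and $w_0=1$. Summation by parts therefore bounds $\sum_{t<T}w_t(Y_{t+1}-Y_t)$ by $C\eps^{-1/2}$ on every path. Also $\sum_{t<T}w_t\leq C(1+\tau)\eps^{-1/2}$.

A clean audit raises $\log\lambda$ by $-\log(1-da)\leq Ca$. Hence $\E\log(\lambda_T/\lambda_0)\leq C(1+\tau)\eps^{-1/2}$. By Markov's inequality and $K=\infty$,
\[
\Prob(\lambda_T>\eps)\leq\frac{C(1+\tau)}{\sqrt\eps\,\log(\eps/\lambda_0)}\to0.
\]
Letting $z,\tau\to\infty$ gives $\limsup R_0\leq0$. Lemma~\ref{lem:wait} gives $\liminf R_0\geq0$.
\end{proof}

\begin{corollary}\label{cor:iff}
Suppose $\Lambda(\al)>(1-d)^2\Lambda(p^*)$. Along every patient sequence and for every choice of equilibria, $R_0\to0$ if and only if $K=\infty$. If moreover $\lambda_0=0$, the inspector's initial payoff satisfies $-W\sim\sqrt{F_{p^*}(D_0)}$.
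\end{corollary}

\begin{proof}
The first claim combines Theorems~\ref{thm:honest} and~\ref{thm:deter}. Let $\lambda_0=0$. Then \eqref{eq:norent} holds with $m=0$. Apply the argument for \eqref{eq:stopped} to the first date with $D<D'$. Lemma~\ref{lem:drift} gives $R\leq v(q)e^{-(D-D')/2}$ whenever $D\geq D'$. At such histories,
\[
0\geq\Delta=\mu\eps v_\delta(q)+(1-\mu)\{g-xd(g+f+\delta R_A)\}.
\]
For each $\theta\in(\al,p^*)$ there is consequently a constant $D''\geq\Lambda(\theta)$ such that $x\geq\theta$ whenever $D\geq D''$. Apply Lemma~\ref{lem:barrier}(i) on this set to $\zeta=\{B_1^2+(1+\eta)F_\theta(D)\}^{1/2}$, with $B_1$ a large constant. On its boundary, $Y$ is bounded by a constant by Proposition~\ref{prop:shadow}. Thus $Y\leq\zeta+C$. Let $\theta\to p^*$ and $\eta\to0$, and use \eqref{eq:Fratio} and the lower bound in that proposition.
\end{proof}

For a fixed $\mu_0\in(0,1)$, the second conclusion reads
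\begin{equation}\label{eq:sqrtlog}
-W\sim\sqrt{\frac{2c\ell}{d\,\Lambda(p^*)}\log\frac1{1-\delta}}.
\end{equation}
With $\mu_0=0$, the inspector instead loses approximately $\sqrt{c\ell/[d(1-\delta)]}$. Under the hypotheses of the corollary, the doubt about capacity thus removes almost all of the inspector's loss, while leaving the firm no rent against functioning capacity.

\subsection{Self-fulfilling silence}

The factor $(1-d)^2$ arose from comparing the best continuation after silence with the worst continuation after an audit. We now show that this comparison is not conservative.

\begin{theorem}\label{thm:converse}
Let $\lambda_0=0$.
\begin{enumerate}
\item If $\Lambda(\al)<(1-d)^2\Lambda(p^*)$, there are a patient sequence with $\mu_0\to0$ and equilibria along it with $\liminf R_0>0$.
\item Fix all primitives other than $d$ and $\al$, with $q<g/(g+f)<\ah$ and $c<r+\ell$. There is $\bar d<1$ such that the following holds for every $d\in(\bar d,1)$ and $\al\in(q,p^*)$. Along every patient sequence with $Q(M)<(1-d)^2$, there are equilibria with $R_0\to0$ and equilibria with $R_0\to v(\al)$.
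\end{enumerate}
\end{theorem}

We construct equilibria by restricting the inspector's choices and then showing that it has no wish to break the restrictions. The restricted problem has a solution by a standard argument. Give the set of profiles the product topology.

\begin{lemma}\label{lem:exist}
Assign to each history a nonempty closed subinterval of $[\al,\ah]$ whose endpoints depend continuously on the profile. There is a profile in which, at every history, \eqref{eq:F} holds and $x$ maximizes $x'\Psi$ over the assigned interval.
\end{lemma}

\begin{proof}
The set of profiles is a countable product of compact intervals. At each history, beliefs and discounted values are continuous in the profile. The product of the sets of maximizers is therefore a correspondence with closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex space has a fixed point \citep{Glicksberg1952}.
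\end{proof}

For $b\in\{\al,p^*\}$, the \emph{$b$-game} is the game with $\lambda_0=0$ in which $\al$ is replaced by $b$.

\begin{lemma}\label{lem:construct}
Consider a patient sequence with $\lambda_0=0$ and $Q(M)<(1-d)^2$. Suppose that, for its discount factors near one, every equilibrium of the $b$-game at every positive capacity prior is an equilibrium of the original game. Suppose also that these equilibria satisfy $x\geq p^*-o(1)$, uniformly, whenever $D\geq\eps^{-1/4}$. Then there are equilibria along the sequence with $R_0\to v(\al)$.
\end{lemma}

\begin{proof}
\textit{Step 1: the restrictions.} Let $\bar n=\lceil\eps^{-3/4}\rceil$ and $J=\lceil(\log\eps)^2\rceil$. Label histories using the public signals alone, as follows. Play is divided into \emph{blocks}, each lasting until $\bar n$ clean audits have occurred in it. Consecutive blocks are separated by a single period, called a \emph{window}. The first block, and every block following an audited window, is \emph{ordinary}. A block following a silent window is \emph{favored}. If $J$ consecutive silences occur within a favored block, blocks and windows cease, and all histories from then on form the \emph{strict phase}.

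Choose $m>M$ and $\omega>0$ with $(1+3\omega)Q(m)<(1-d)^2$, and put $\Db=m/\eps$. Let $\chi$ be a continuous function with values in $[0,1]$ that equals one on $[2\eps^{-1/2},(1+2\omega)\Db]$ and zero outside $[\eps^{-1/2},(1+3\omega)\Db]$. Restrict $x$ to
\[
[\al,\ah]\text{ in blocks},\quad
[b,\ah]\text{ in the strict phase},\quad
[\al,\ah-(\ah-\al)\chi(D)]\text{ at windows},
\]
and take a profile supplied by Lemma~\ref{lem:exist}.

Play in the strict phase is an equilibrium of the $b$-game, so \eqref{eq:I} holds there by hypothesis. The profile is therefore admissible, and \eqref{eq:I} can fail only at windows with $\chi(D)>0$. We will show that $\Psi<0$ at those windows. Note that $S=Y$, since $\lambda=0$.

\textit{Step 2: the firm can wait for windows.} Start at a window, or in an ordinary block, with $0\leq D\leq(1+\omega)\Db$. Fix $k$. Let the firm comply through the first window, violate at the next $k$ windows, and comply at all other times.

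The strict phase begins before the last of these windows with probability at most $(k+1)\bar n(1-\al)^J\to0$. The expected time taken by the required audits is at most $C(k+1)\bar n=o(1/\eps)$, and they raise $D$ by at most $C(k+1)\bar n$. The $k$ windows come at least $\bar n$ periods after the start. Lemma~\ref{lem:drift} with $z=\kappa\bar n/2$ therefore gives $D\geq\kappa\bar n/2$ at each of them, with probability tending to one.

Thus, with probability tending to one, all $k$ violations meet $\chi=1$ and hence $x=\al$. The plan earns $v(\al)\{1-(1-d\al)^k\}-o(1)$ against the functioning type. Since $k$ is arbitrary, $V^F\geq v(\al)-o(1)$ at the starting history. If also $D\geq\eps^{-1/4}$, then $\mu=o(1)$ and
\begin{equation}\label{eq:highV}
V\geq v(\al)-o(1).
\end{equation}
The argument applies at date zero, where $0\leq D_0\leq\Db$ eventually. The plan complies for at least $\bar n\geq t_0$ periods, so Lemma~\ref{lem:wait} gives $R_0\to v(\al)$.

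\textit{Step 3: the loss in an ordinary block is large.} Fix $\eta\in(0,1)$ and $\theta\in(\al,p^*)$. Let $n$ count the clean audits so far in the block, with $n=\bar n$ at the next window. Put
\[
\zeta=(1-n/\bar n)\bigl\{(1-\eta)F_\theta(\min\{D,\Db\}-\eps^{-1/4})\bigr\}^{1/2}.
\]
Let $\HH$ consist of the histories in the block with $\zeta\geq B$. They have $D>\eps^{-1/4}$ and are regular. Also $\zeta-\zeta_A\leq C\eps^{-1/2}/\bar n\to0$.

Suppose $\sigma>0$ at a history in $\HH$. If $D\leq\Db+\Lambda(\ah)$, then \eqref{eq:highV} applies at the clean-audit successor. Hence $\Delta\geq0$ implies $x\leq\al+o(1)\leq\theta$. If $D$ is larger, then $\zeta_N=\zeta$. In both cases \eqref{eq:Fstep} gives $\zeta^2-\delta^2\zeta_N^2\leq2(1-\eta)\gamma$. Lemma~\ref{lem:barrier}(ii) yields $Y\geq\zeta-B$ throughout the block.

Apply this at the first history of the block, and recall that $\eta$ and $\theta-\al$ can be arbitrarily small. By concavity and \eqref{eq:Fratio}, at every window with $D\geq\eps^{-1/2}$,
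\begin{equation}\label{eq:YA}
Y_A\geq\{1-o(1)\}\sqrt{F_{\al}(\min\{D,\Db\})}.
\end{equation}

\textit{Step 4: the loss in a favored block is small.} Again fix $\eta\in(0,1)$ and $\theta\in(\al,p^*)$. Let $i$ be the length of the current run of silences within the block. In the strict phase keep $i=J$ and freeze $n$. Put
\[
\zeta=\bigl\{\eps^{-1/4}+(1+\eta)F_\theta(D)+4\gamma(J-i)\bigr\}^{1/2}+n\Yh/\bar n.
\]
Let $\HH$ consist of the histories with $D\geq\eps^{-1/4}$ that belong to this block or to a strict phase triggered in it. On $\HH$ we have $\zeta\geq\eps^{-1/8}$, $\zeta_N\leq\zeta$, and
\[
\zeta_A-\zeta\leq CJ\eps^{1/8}+\Yh/\bar n\to0.
\]
Within the block, a silence lowers the expression in braces by at least $4\gamma$. In the strict phase, $x\geq\theta$ by hypothesis, and \eqref{eq:Fstep} applies. In both cases the square-root term alone satisfies $\zeta^2-\delta^2\zeta_N^2\geq2(1+\eta)\gamma$. Adding the same nonnegative number to $\zeta$ and $\zeta_N$ preserves this inequality. Thus Lemma~\ref{lem:barrier}(i) applies.

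A history in $\partial\HH$ is either a window, where $\zeta\geq\Yh\geq Y$, or has $D<\eps^{-1/4}$, where $Y\leq C\eps^{-1/8}$ by Proposition~\ref{prop:shadow}. Hence $Y\leq\zeta+C\eps^{-1/8}$ on $\HH$. Now $\eta$ and $p^*-\theta$ can be arbitrarily small, and $\sqrt{F_{p^*}(D)}\geq\eps^{-1/4}/C$ when $D\geq\eps^{-1/2}$. At every window with $D\geq\eps^{-1/2}$, therefore,
\begin{equation}\label{eq:YN}
Y_N\leq\{1+o(1)\}\sqrt{F_{p^*}(D)}.
\end{equation}

\textit{Step 5: the inspector prefers silence.} At a window with $\chi(D)>0$, concavity and \eqref{eq:Q} give
\[
\frac{F_{p^*}(D)}{F_{\al}(\min\{D,\Db\})}\leq(1+3\omega)Q(m)+o(1).
\]
By \eqref{eq:YA} and \eqref{eq:YN}, $Y_N<(1-d)Y_A$ at all such windows once $\delta$ is large. Thus $\Psi<0$ and $x=\al$, so \eqref{eq:I} holds. The profile is an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(i) Let $\overline V(\delta)$ be the supremum of the firm's payoff over all equilibria with $\lambda_0=0$ and $D_0\geq\eps^{-1/4}$. Suppose $\overline V(\delta)\to0$ along some sequence $\delta\to1$. Continuations of equilibria are equilibria, and $V\geq g-pd(g+f)$. Hence every equilibrium with $\lambda_0=0$ has $x\geq p\geq p^*-o(1)$ whenever $D\geq\eps^{-1/4}$. Lemma~\ref{lem:construct} then applies with $b=\al$ to the priors with $D_0=\eps^{-1/4}$, for which $M=0$. It gives payoffs tending to $v(\al)>0$, a contradiction.

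Thus $\liminf_{\delta\to1}\overline V(\delta)>0$. The priors defining $\overline V$ satisfy $\mu_0\to0$, so $R_0-V\to0$. Passing to a subsequence along which $M$ exists proves (i).

(ii) Consider an equilibrium of the $p^*$-game with $\mu_0>0$. By Remark~\ref{rem:uniform}, for large $\delta$,
\[
\tfrac12\sqrt{F_{p^*}(D)}-C\leq Y\leq\tfrac32\sqrt{F_{p^*}(D)}+C.
\]
Since $Y\geq\ell$ and $D_A-D_N\leq C$, it follows that $Y_A\leq C_1Y_N$. Moreover $W\leq(r-c)^+$, so $Y_N-c\geq\min\{\ell,r+\ell-c\}>0$, and hence $Y_N-c\geq Y_N/C_2$. The constants $C_1$ and $C_2$ do not depend on $d$ near one, or on the original $\al$. Therefore $\sigma=1$ implies
\[
\Psi\geq\{1/C_2-(1-d)C_1\}Y_N,
\]
which is positive for all $d$ above some $\bar d<1$. If $\sigma<1$, then $\Psi\geq0$ by Lemma~\ref{lem:firm}(ii).

Thus $\Psi\geq0$ at every history. The inspector gains nothing from rates below $p^*$, so the profile is an equilibrium of the original game. Such profiles exist by Lemma~\ref{lem:exist}. They have $R_0\leq v_\delta(p^*)=0$ by Lemma~\ref{lem:firm}(i), and hence $R_0\to0$ by Lemma~\ref{lem:wait}. We have also verified the hypotheses of Lemma~\ref{lem:construct} for $b=p^*$, which gives the equilibria with $R_0\to v(\al)$.
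\end{proof}

At the windows exploited by the firm, the inspector knows that a violation is under way and chooses low effort nonetheless. Silence is rewarded with a favored block. That block differs from an ordinary one only in the restrictions that follow $J$ further silences, an event that almost never occurs within it. Yet the inspector's payoff is determined along exactly that path, so the reward is large. The firm's payoff is determined along likely paths, so the reward costs it almost nothing.

\begin{example}
Example 4.5 of \citet{Lukyanov2026} has
\[
(g,f,c,r,\ell,d,q,\al,\ah)=(1,4,0.3,1,1,0.9,0.02,0.2,0.8).
\]
Here $p^*=2/9$ and $Q(0)\approx0.878$, far above $(1-d)^2=0.01$, so Corollary~\ref{cor:iff} applies. Now change $d$ to $0.5$ and $\al$ to $0.1$. Then $p^*=0.4$ and $Q(0)\approx0.174<0.25$. Theorem~\ref{thm:converse}(i) applies, although low effort still produces five times as many audits as constrained capacity.
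\end{example}

\section{Implications and scope}\label{sec:scope}

The separation condition involves only $q$, $\al$, $p^*$, and $d$. Within Assumption~\ref{ass:main}, rewarding the inspector for findings, lowering its audit cost, or raising its peak rate does not affect the condition. A larger fine or more accurate detection helps to satisfy it. Raising the capacity floor toward the low-effort rate eventually violates it, since $\Lambda(\al)$ tends to zero. This qualifies the benefits of a higher floor that \citet{Lukyanov2026} establishes within the trap. A higher floor improves enforcement by constrained inspectors. Against a firm known to be strategic, it can also admit equilibria in which functioning inspectors fail to deter.

When the condition is strictly reversed, the equation $Q(M^*)=(1-d)^2$ has a unique positive solution. For $\lambda_0=0$ and $d>\bar d$, Theorems~\ref{thm:deter} and~\ref{thm:converse} then locate a transition at capacity priors of logarithmic order $\exp\{-M^*/(1-\delta)\}$. The largest limiting rent is zero for $M>M^*$ and is $v(\al)$ for $M<M^*$. This jump contrasts with the smooth dependence on $K$ when capacity is known.

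Several cases remain open. For $0<K<\infty$ and uncertain capacity, we have only the bounds $\Phi(K)$ and $v(\al)$. Theorem~\ref{thm:converse} is proved for $\lambda_0=0$, and we do not know whether it extends to positive compliance priors with $K=\infty$. Without accurate detection, it gives a positive rent along some sequence of priors, but not the whole rent along every sequence. We have not treated $Q(M)=(1-d)^2$. Finally, the theorems are limits and need not be accurate at moderate discount factors.

\section{Conclusion}

We have asked how little doubt is needed to undo deterrence by a functioning inspector whose low effort does not deter. A doubt about the firm's compliance leaves a patient firm a rent unless its log probability is large in magnitude relative to $(1-\delta)^{-1/2}$. When that doubt is negligible, deterrence holds in every equilibrium if silence under low effort is more than $(1-d)^2$ times as informative as silence at the deterrent rate, and this factor cannot be reduced. The capacity trap therefore matters even to an inspector who is very unlikely to enter it, because the distance to the trap determines what that inspector stands to lose from an audit.

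\end{document}
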